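# Tight Dimension Bounds for Subgraph Matching with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Order embeddings test whether a pattern $Q$ maps homomorphically to a graph $G$ by comparing two vectors coordinate by coordinate. Guo et al. (KDD 2025) showed that their network HGIN is more expressive than dual simulation, but that embeddings of dimension $d$ fail once there are $2d$ edge labels. We determine the dimension that this comparison requires. For patterns with $n$ vertices and $s$ edges, $n\le s\le n^2$, a single HGIN of dimension $2^{O(s\log(2n^2/s))}$ loses no match and is strictly stronger than dual simulation. No order embedding can improve the order of this exponent, even on unlabeled graphs with $n$ vertices. In the dense case the optimal dimension is thus $2^{\Theta(n^2)}$. Exact matching with $\rho$ edge labels has optimal dimension $2^{\rho n^2-\Theta(n\log n)}$. For normalized embeddings with a threshold, the best margin on patterns of size $n$, over all dimensions, is $2^{-\Theta(n\log n)}$.

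**Keywords:** graph neural network, graph matching, expressive power, order dimension

## 1 Introduction

Graph queries ask whether a pattern $Q$ occurs at a given vertex of a graph $G$. Under homomorphic semantics, an occurrence must preserve labels and edges but may merge pattern vertices. The problem is NP-complete, so systems rely on fast tests that discard candidates.

Two kinds of tests are common. (1) Dual simulation, or DualSim [2], repeatedly deletes candidates that lack a required neighbor. It is *sound*: it never discards a true match. (2) Neural methods [1, 4] map $Q$ and $G$ to vectors in $\mathbb R^d$, and report a match when the first vector is dominated by the second [3].

Guo et al. [1] combine the two in their framework HFrame, which runs DualSim and then a network called HGIN. Their comparison of these components has two sides. By their Theorem 2, HGIN is more expressive than DualSim. The network in that proof depends on the instance, and neither its dimension nor its behavior on true matches is controlled. By their Theorem 3, every fixed dimension $d$ misses some instance that DualSim rejects. That proof uses $2d$ edge labels, so it gives only a constant lower bound for a fixed alphabet.

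This leaves three questions. (1) Can one sound network be stronger than DualSim on all patterns of a given size? (2) What dimension does this take, and does running DualSim first help? (3) Can a tolerance threshold avoid the cost?

**Contribution.** We obtain the following results for every fixed alphabet.

(1) We construct a single sound HGIN that rejects everything DualSim rejects, for all patterns with at most $n$ vertices and $s$ edges. When the pivot lies on a cycle, it also subsumes a stronger, pinned form of DualSim (Theorem 2). For two variants of HGIN we prove a converse (Theorem 1).

(2) Our main result is that the least dimension in which a sound order embedding subsumes DualSim is
$$2^{\Theta(s\log(2n^2/s))}\qquad(n\le s\le n^2).$$
The lower bound holds for arbitrary encoders, on unlabeled graphs, against $O(\log^* n)$ rounds of DualSim. Reaching the additional power of HGIN costs as much on instances that DualSim leaves untouched (Theorem 3).

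(3) For exact matching we find the leading constant of the exponent and the order of its second term. The optimal dimension is $2^{\rho n^2-\Theta(n\log n)}$ (Theorem 4).

(4) For the normalized, thresholded prediction function of [1], the optimal margin is $2^{-\Theta(n\log n)}$, however large the dimension (Theorem 5).

**Related work.** Earlier results fall into three groups.

*Dimension of order embeddings.* Order dimension is due to Dushnik and Miller [8], as is the "standard example" behind Lemma 1 below. The homomorphism order contains every finite poset (see [9]), so its dimension is unbounded. Our concern is the growth rate. Ying et al. [5, Proposition 4] embed the subgraph order with one coordinate per anchored graph, and our upper bounds use this idea. Sarangi et al. [7] show that multiset containment over $N$ elements needs dimension $N$. For multisets of size $k\le(N-1)/2$, they obtain the lower bounds $2k$ and $\Omega(\log\log N)$. Their results and [1, Theorem 3] are the closest lower bounds we know. Ours are exponential in the size of the objects compared.

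*Expressive power of GNNs.* HGIN extends identity-aware GNNs [6]. Wałęga and Cuenca Grau [10] show that GNN classifiers preserved under homomorphisms correspond to existential-positive modal logic, and to monotone networks with max aggregation. The parts of Theorems 1 and 2 that do not use identities are counterparts of this correspondence. Dual simulation is arc consistency, and its pinned form is one "peek" in the sense of Bodirsky and Chen [11].

*Margins.* The spectral argument for inner-product embeddings of Hadamard matrices is classical [12]. Recent work studies dimension and margin for inner-product retrieval [13, 14]. The score of [1] is not an inner product. We approximate it by one, with bounds independent of the dimension.

## 2 Preliminaries

Fix $\lambda\ge1$ vertex labels and a set $R$ of $\rho\ge1$ edge labels. Implicit constants may depend on $\lambda$ and $\rho$. We write $[k]=\{1,\dots,k\}$, take $\log$ in base 2, and let $\log^*$ be the iterated logarithm.

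**Graphs.** A graph has a finite set $V$ of labeled vertices and a set $E\subseteq V\times R\times V$ of directed edges. The out- and in-neighbors of $z$ along label $r$ form the sets $N_r^+(z)$ and $N_r^-(z)$. *Unlabeled* graphs use one fixed vertex label and one fixed edge label. A *pointed* graph has a designated vertex, its *pivot*.

**Homomorphism.** A homomorphism is a vertex map that preserves vertex labels and labeled edges. An *instance* consists of a pointed pattern $(Q,u)$ and a pointed graph $(G,v)$. It is *positive* if some homomorphism from $Q$ to $G$ sends $u$ to $v$. A test is *sound* if it accepts all positive instances.

An *$(n,s)$-pattern* has at most $n$ vertices and $s$ edges. An *$(n,s)$-instance* consists of an $(n,s)$-pattern and a graph with at most $n$ vertices. Throughout, $n\le s\le n^2$ and
$$\Lambda=s\log(2n^2/s).$$
Since $\Lambda$ is concave in $s$, we have $\Lambda\ge n\log(2n)$.

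**Existing solutions.**

*Dual simulation.* Start with a relation $S_0\subseteq V_Q\times V_G$. One *round* turns $S_i$ into
$$S_{i+1}=\{(w,z)\in S_i:\ \forall r,\pm\ \ \forall w'\in N_r^\pm(w)\ \ \exists z'\in N_r^\pm(z)\ \ (w',z')\in S_i\}.\tag{1}$$
We call $z$ a *candidate* of $w$ as long as $(w,z)$ survives.

For $\mathrm{DualSim}_T$, the relation $S_0$ contains all pairs with equal labels. For the pinned version $\mathrm{PinSim}_T$, we remove from this relation all $(u,z)$ with $z\ne v$. Each test rejects if $(u,v)\notin S_T$, and both are sound. Without a subscript, the test runs to its fixed point. On $(n,s)$-instances this takes at most $n^2$ rounds. Updating candidates in place, as in [1], can only make deletions occur sooner.

*HGIN.* On a pointed graph, each vertex $z$ starts with a vector $h_z^0$ determined by its label. In layer $k$, for each edge label and direction, it collects the *set*
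$$\{(\iota_k(z'),h_{z'}^{k-1}):z'\in N_r^\pm(z)\}.$$
Each element $(\iota,h)$ contributes a message $\mathrm{MSG}^{k,r}_\iota(h)$. The messages of each direction are summed. Functions AGG and COM then merge the two sums with $h_z^{k-1}$ to give $h_z^k$. The embedding is the last vector of the pivot. Restricting an $m$-layer network to the $m$-hop neighborhood of the pivot does not change it.

On the pattern, $\iota_k$ is the indicator of the pivot. On the graph, it is that indicator if $Q$ has a cycle of length $k$ through $u$, and zero otherwise. We call this rule the *cycle gate*. The *ungated* variant uses the indicator in all layers on both sides, as in [6]. The *vanilla* variant sets $\iota_k=0$ everywhere.

As in the expressiveness proofs of [1], the component functions may be chosen, and need not be the linear maps of the implementation.

**Problem definition.** Our lower bounds cover much more than HGIN. An *order model* of dimension $d$ consists of three arbitrary maps:

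- a pattern embedding $f(Q,u)\in\mathbb R^d$;
- a *hint* $\mathcal L(Q,u)$, which takes at most $2^n$ values on patterns with at most $n$ vertices;
- a graph embedding $g(G,v,\mathcal L)\in\mathbb R^d$.

It accepts if $f(Q,u)\le g(G,v,\mathcal L(Q,u))$ in every coordinate. HGIN with this test is an order model whose hint is the set of cycle lengths.

Let $d(n,s,T)$ be the least dimension of an order model that, on $(n,s)$-instances, accepts the positive ones and rejects those rejected by $\mathrm{DualSim}_T$.

The implementation in [1] relaxes the test. In a *thresholded model*, $f$ and $g$ are nonnegative unit vectors, and an instance is accepted if
$$\mathrm{viol}(f,g)=\|\max(0,f-g)\|_2^2\le t .$$
Such a model has *margin* $\gamma>0$ on a class of instances if $\mathrm{viol}\le t$ on the positive ones and $\mathrm{viol}\ge t+\gamma$ on those rejected by DualSim.

## 3 A sound network for homomorphic mapping

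We build an HGIN $\mathcal N_{n,s,T}$ with $n+T+1$ layers.

*Overview.* Let $\mathcal P$ be the set of $(n,s)$-patterns whose vertex set is an initial segment of $[n]$ and whose pivot is 1. Then
$$|\mathcal P|\le n\lambda^n(e\rho n^2/s)^s=2^{O(\Lambda)}.$$
In a pointed graph $(H,o)$, the *mark* of a vertex $z$ is
$$\mu(z)=\{(r,\pm):o\in N_r^\pm(z)\}.$$
On input $(H,o)$, the network applies rule (1) from two starting relations for each $P\in\mathcal P$. The *plain* sequence $D_i(P,H)$ starts from all pairs with equal labels. The *marked* sequence $M_i(P,H)$ starts from the pairs $(w,z)$ with equal labels and $\mu(w)\subseteq\mu(z)$.

*Marking.* In layers $1,\dots,n$, a vertex $z$ records $(r,\pm)$ whenever it receives an element with $\iota=1$ from $N_r^\pm(z)$. Recorded marks are kept in later layers. On the pattern side, every vertex learns its mark. The same holds on the graph side if the gate opens in one of these layers. Otherwise nothing is recorded.

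*Refinement.* Each vertex $z$ holds one bit for "$(w,z)\in D_i(P,H)$" and one for "$(w,z)\in M_i(P,H)$", for all $P\in\mathcal P$ and $w\in V_P$. The bits are initialized from its label and recorded marks.

Each of the next $T$ layers performs one round. The message function for $r$ copies the sender's bits into a block reserved for $r$. AGG replaces positive sums by 1 and passes on the vertex's own state. COM evaluates the conjunction in (1).

*Embeddings.* The last layer outputs the bits for $(1,o)\in D_T(P,H)$ and $(1,o)\in M_T(P,H)$, for all $P$. There is one exception. If $o$ has neighbors but none has a recorded mark, all marked coordinates are set to 1.

When marks have been recorded, every neighbor of $o$ has one, so the exception does not apply. When $o$ has no neighbors, all marks are empty anyway. Hence every output bit has its stated meaning, except that a closed gate may set the marked coordinates of the graph to 1.

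**Complexity.** The output dimension is $2|\mathcal P|$, and hidden vectors have dimension $O(n|\mathcal P|)$. Both are $2^{O(\Lambda)}$, independently of $T$ and of the size of $G$.

## 4 Theoretical analysis

We treat the order test first and the thresholded test afterwards. The Appendix gives full proofs wherever only an outline appears here.

**(1) Expressive power.** There are four comparisons.

*(a) Simulation vs. vanilla and ungated HGIN.* Soundness alone limits these networks. No injectivity or monotonicity is assumed (compare [1, Theorem 1]).

**Theorem 1.** *A sound vanilla HGIN accepts every instance that DualSim accepts. A sound ungated HGIN accepts every instance that PinSim accepts.*

*Proof.* Let $S$ be the fixed point of the relevant test, with $(u,v)\in S$. Define a pattern $Q'$ with vertex set $S$ and pivot $(u,v)$. The vertex $(w,z)$ has the label of $w$. It has an $r$-edge to $(w',z')$ when both components have such an edge. Projection to $G$ is a homomorphism, so the network accepts $Q'$ against $(G,v)$.

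Since $S$ is a fixed point, projection to $Q$ maps $N_r^\pm(w,z)$ *onto* $N_r^\pm(w)$. In the pinned case, the pivot of $Q'$ is moreover the only preimage of $u$. By induction on the layers, $(w,z)$ and $w$ collect the same sets and hold the same vectors. So $Q'$ and $Q$ have the same embedding. In both variants the embedding of $G$ is independent of the pattern, and the claim follows. ∎

*(b) Simulation vs. one fixed HGIN.* Conversely, the network of Section 3 carries out these tests.

**Theorem 2.** *The network $\mathcal N_{n,s,T}$ has dimension $2^{O(\Lambda)}$ and is sound. Given an $(n,s)$-pattern $(Q,u)$ and a pointed graph of any size, it rejects if*

1. *$\mathrm{DualSim}_T$ rejects, or*
2. *$u$ lies on a cycle and $\mathrm{PinSim}_T$ rejects.*

*For the ungated variant, the condition on $u$ can be dropped.*

*Proof outline.* Every coordinate is monotone under homomorphisms, which gives soundness. The two coordinates indexed by $Q$ itself equal 1 on the pattern side. On the graph side they vanish when the respective test rejects. See A.1. ∎

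For example, take $Q$ to be a directed triangle and $G$ a directed 4-cycle. DualSim accepts, while $\mathrm{PinSim}_3$ rejects. For $n\ge4$, the single sound network $\mathcal N_{n,s,n^2}$ is therefore strictly stronger than DualSim on $(n,s)$-instances. This strengthens [1, Theorem 2].

*(c) Simulation vs. embeddings of small dimension.* No choice of architecture improves the order of the exponent.

**Theorem 3.** *There are constants $C$ and $n_0$ such that the following hold for $n\ge n_0$, $n\le s\le n^2$ and $T\ge C\log^*n$.*

1. *$d(n,s,T)=2^{\Theta(s\log(2n^2/s))}$.*
2. *Consider only the $(n,s)$-instances on which DualSim deletes no pair and whose pattern pivot lies on a cycle. An order model that accepts the positive ones and rejects those rejected by $\mathrm{PinSim}_T$ has dimension $2^{\Omega(s\log(2n^2/s))}$.*

*Both lower bounds hold on unlabeled graphs, even if acceptance is required only when there is an injective homomorphism.*

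*Proof outline.* For sets $x,y\subseteq[k]^2$ we build a pattern $Q_x$ and a graph $G_y$, each with $O(k)$ vertices. Any element of $y\setminus x$ yields an injective homomorphism, whereas DualSim quickly rejects $(Q_x,G_x)$. Among sets of one size with the same hint, each coordinate can reject at most one such diagonal pair. For part 2, we add edges that disable DualSim but not PinSim. See A.2. ∎

*Remarks.*

(i) In part 2 the filtering stage of HFrame passes $G$ on unchanged. Filtering therefore does not lower the order of the exponent needed to reach the power given by Theorem 2.

(ii) The homomorphisms used are injective. So the lower bound also applies to order embeddings for non-induced subgraph isomorphism of directed graphs. For that problem, using one coordinate per graph as in [5] is optimal up to a constant factor in the exponent.

(iii) The number of rounds is optimal up to a constant factor. Let the 0-type of a vertex be its label. Let its $(i+1)$-type consist of its label and the set of $i$-types in each $N_r^\pm$. The pattern affects $\mathrm{DualSim}_T$ only through the $T$-type of its pivot, so one plain coordinate per type suffices. The numbers of types satisfy $\tau_0=\lambda$ and $\tau_{i+1}\le\lambda4^{\rho\tau_i}$. Hence $d(n,s,T)\le n$ for $T\le\log^*n-O(1)$.

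*(d) Exact matching vs. embeddings of small dimension.* If all negative instances must be rejected, the bounds become sharper.

**Theorem 4.** *The least dimension of an order model that accepts exactly the positive instances, among those whose pattern and graph have at most $n$ vertices, is $2^{\rho n^2-\Theta(n\log n)}$.*

*Proof outline.* The upper bound uses one coordinate per isomorphism class. For the lower bound, $x$ and $y$ are arbitrary edge sets on $k$ vertices. With only $O(\log k)$ additional vertices, we force a homomorphism to select an edge of $y$ and certify that it is absent from $x$. See A.3. ∎

The upper bound uses $f=g$ and no hint. The same estimate therefore holds for the Dushnik–Miller dimension of the homomorphism order on these pointed graphs.

**(2) Margin bound.** A positive threshold escapes the argument of Theorem 3. However, the scores must then be resolved with exponential precision.

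**Theorem 5.** *The supremum of the margins of thresholded models on $(n,n)$-instances, over all dimensions, is $2^{-\Theta(n\log n)}$. The upper bound holds on unlabeled graphs, and an HGIN achieves margin $2^{-O(n\log n)}$.*

*Proof outline.* We encode the inner product modulo 2 of two strings of $\Omega(n\log n)$ bits as an instance. Up to error $2\varepsilon$, the quantity $1-\mathrm{viol}$ is an inner product of vectors whose norms have product $O(\sqrt{\log(1/\varepsilon)})$. The spectral norm of the Hadamard matrix then bounds the margin. See A.4. ∎

## 5 Conclusion

We determined, up to a constant in the exponent, the dimension at which a sound order embedding overtakes dual simulation. HGIN attains it. We also gave matching bounds for exact matching and for the margin of the thresholded test.

These are worst-case results for tests without false negatives. They do not contradict the accuracy measured in [1], and we do not revisit its generalization bound. Two questions remain open: the constant in the exponent of Theorem 3, and the dimension needed by thresholded models with arbitrarily small margin.

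## A Appendix

### A.1 Proof of Theorem 2

*Soundness.* Let $\varphi$ be a homomorphism from $Q$ to $G$ with $\varphi(u)=v$. It preserves labels, and $\mu(z)\subseteq\mu(\varphi(z))$ for all $z$. Induction on (1) gives
$$(w,z)\in D_i(P,Q)\ \Longrightarrow\ (w,\varphi(z))\in D_i(P,G),$$
and likewise for $M_i$. A closed gate can only raise coordinates on the graph side. So the network accepts.

*Rejection.* We may assume that $(Q,u)\in\mathcal P$. The identity relation on $Q$ survives every round, so both coordinates indexed by $Q$ equal 1 on the pattern side. If $\mathrm{DualSim}_T$ rejects, the plain coordinate is 0 on the graph side. This proves item 1.

Now suppose that $u$ lies on a cycle, whose length is at most $n$, or that the network is ungated. Then the marks of $G$ are recorded. It suffices to show that $(u,v)\in M_T(Q,G)$ implies acceptance by $\mathrm{PinSim}_T$.

Let $S_i$ be the relations of PinSim, and put $Z=\{(u,z):z\ne v\}$. We prove $M_i\setminus Z\subseteq S_i$ for $i\le T$. This is clear for $i=0$. Take $(w,z)\in M_{i+1}\setminus Z$, which lies in $S_i$ by induction, and let $w'\in N_r^\pm(w)$.

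- If $w'\ne u$, the witness $(w',z')\in M_i$ from (1) is outside $Z$. So it lies in $S_i$.
- If $w'=u$, then $(r,\pm)\in\mu(w)\subseteq\mu(z)$, so $v\in N_r^\pm(z)$. The pair $(u,v)\in M_i\setminus Z\subseteq S_i$ is a witness.

Hence $(w,z)\in S_{i+1}$. In particular $(u,v)\in S_T$. ∎

### A.2 Proof of Theorem 3

The upper bound in part 1 follows from Theorem 2. The lower bounds need two lemmas. We omit pivots from the notation.

**Lemma 1.** *Let $Q_x$ and $G_x$, for $x\in X$, be pointed graphs with at most $n$ vertices. If an order model of dimension $d$ accepts $(Q_x,G_y)$ for all $x\ne y$, then it rejects $(Q_x,G_x)$ for at most $2^nd$ indices $x$.*

*Proof.* Assign to each rejected $x$ the hint of $Q_x$ and a violated coordinate. Suppose that $x\ne y$ receive the same hint $\mathcal L$ and coordinate $i$. Then
$$f_i(Q_x)>g_i(G_x,\mathcal L)\ge f_i(Q_y)>g_i(G_y,\mathcal L)\ge f_i(Q_x),$$
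which is impossible. ∎

**The frame.** The next gadget replaces labels. For large $K$, the unlabeled graph $F_K$ has levels $U_0,\dots,U_h$, which we choose from the top down.

- The level $U_h$ consists of $K$ vertices, called *anchors*.
- The level $U_{h-1}$ has $\lceil\sqrt{2K}\rceil+1$ vertices. Each anchor receives edges from its own two-element subset of $U_{h-1}$.
- Below any non-top level of size $q>4$, put a level whose size $q'$ is the least even number with $\binom{q'}{q'/2}\ge q$. Each vertex of the upper level receives edges from its own $(q'/2)$-element subset of the lower level.
- Stop at size 4, and call this level $U_0=\{p_0,\dots,p_3\}$.

Finally add a path $p_0\to p_1\to\dots\to p_\ell$, where $\ell=h+5$ and $p_4,\dots,p_\ell$ are new. The pivot is $p_\ell$.

We have $q'\le2\lceil\log q\rceil$. Moreover, $q'\le6$ for $q\le20$, and $q'=4$ for $q\le6$. Hence $h=O(\log^*K)$, and $F_K$ has $K+o(K)$ vertices and $2K+o(K)$ edges.

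An *extension* of $F_K$ adds a set of *body* vertices, edges from anchors to the body, and edges inside the body. The body must contain no directed walk of length two. When two extensions are compared, a frame vertex of the pattern is *fixed* if it has no candidate other than its own copy.

**Lemma 2.** *For any two extensions of $F_K$, all anchors are fixed after $\ell+h$ rounds of DualSim.*

*Proof.* In an extension, a directed walk that starts off the path has length at most $h+1$. The longest walk starting at $p_j$ has length $\ell-j$, and the longest walk ending there has length $j$.

Let $i\le3$, and let $z$ be a candidate of $p_i$ after $\ell$ rounds. Then $z$ starts a walk of length $\ell-i\ge h+2$, so $z=p_j$ with $j\le i$. It also ends a walk of length $i$, so $j=i$. Thus $U_0$ is fixed.

Suppose that $U_{j-1}$ is fixed, and let $w\in U_j$. After one more round, every candidate of $w$ is a common out-neighbor of the in-neighbors of $w$. There are at least two of these in-neighbors, and no vertex outside $U_j$ has two in-neighbors in $U_{j-1}$. Within $U_j$, the in-neighborhoods are distinct sets of equal size. So $w$ is fixed. ∎

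**Part 1.** Let $k=\lfloor n/20\rfloor$. Name the anchors of $F_{2k}$ as $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$. For $x,y\subseteq[k]^2$ we define two extensions. All indices range over $[k]$.

The body of $Q_x$ has vertices $a_1,\dots,a_k,b$. Its edges are
$$\alpha_i\to a_i,\qquad \beta_j\to a_i\ \text{ for }(i,j)\in x,\qquad a_i\to b.$$
The body of $G_y$ has vertices $a_i',b_i',c_i$ for $i\in[k]$. Its edges are
$$\alpha_i\to a_i',\qquad \beta_j\to a_i',\qquad a_l'\to b_i'\ \text{ for }l\ne i,$$
$$\alpha_i\to c_j\ \text{ for }(i,j)\in y,\qquad \beta_l\to c_j\ \text{ for }l\ne j,\qquad c_j\to b_i'.$$

(I) *If $(i,j)\in y\setminus x$, there is an injective homomorphism from $Q_x$ to $G_y$.* Use the identity on the frame, and set
$$a_i\mapsto c_j,\qquad a_l\mapsto a_l'\ \ (l\ne i),\qquad b\mapsto b_i'.$$
The edge $\alpha_i\to a_i$ is preserved because $(i,j)\in y$. Every edge $\beta_l\to a_i$ has $l\ne j$, because $(i,j)\notin x$, so it too is preserved. The images of the other edges are present for every $y$.

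(II) *DualSim rejects $(Q_x,G_x)$ in $O(h)$ rounds.* Consider the first round after the anchors are fixed. Every remaining candidate of $a_i$ is an out-neighbor of $\alpha_i$. It is therefore $a_i'$, or some $c_j$ with $(i,j)\in x$. The latter is excluded, since $\beta_j\to a_i$ is an edge and $\beta_j\to c_j$ is not.

The vertices $a_1',\dots,a_k'$ have no common out-neighbor, so one round later $b$ has no candidate. An empty candidate set spreads to all neighbors in each round. It reaches the pivot in $O(h)$ more rounds.

(III) *Counting.* Let $X$ consist of all subsets of $[k]^2$ of size $q=\lfloor s/1000\rfloor$. For large $n$, both graphs have at most $6k\le n$ vertices, and $Q_x$ has fewer than $7k+q<s$ edges. Also $k^2\ge n^2/500$, so
$$|X|=\binom{k^2}{q}\ge(k^2/q)^q\ge(2n^2/s)^q.$$
Distinct $x,y\in X$ satisfy $y\setminus x\ne\emptyset$. By (I), (II) and Lemma 1,
$$d\ge2^{-n}|X|\ge2^{\Lambda/2000}$$
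for large $n$. The last step uses $\Lambda\ge n\log(2n)$.

**Part 2.** Obtain $Q_x^\circ$ from $Q_x$ by adding the edge $p_\ell\to p_0$. The pivot now lies on a cycle. Obtain $G_y^\circ$ from $G_y$ by adding an edge to $p_0$ from every sink, including $p_\ell$. The maps in (I) remain homomorphisms, and these are still $(n,s)$-instances.

Every vertex of $G_y^\circ$ has an in-neighbor and an out-neighbor. As the graphs are unlabeled, the full relation is a fixed point of (1). So DualSim deletes nothing.

In PinSim, the vertex $p_\ell$ is fixed from the start. For $i\ge1$, the only in-neighbor of $p_i$ in $G_y^\circ$ is $p_{i-1}$. The whole path is therefore fixed after $\ell$ rounds.

The induction over levels in Lemma 2 and the deletions in (II) use only the out-neighborhoods of non-sinks of $G_x$. These are unchanged in $G_x^\circ$. Hence PinSim rejects $(Q_x^\circ,G_x^\circ)$ in $O(h)$ rounds, and (III) applies again. ∎

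### A.3 Proof of Theorem 4

**Upper bound.** Take one coordinate for each isomorphism class of pointed graphs $P$ with exactly $n$ vertices. It equals 1 if $P$ has a pivot-preserving homomorphism to the input, and 0 otherwise. Use this embedding on both sides.

The model is sound because homomorphisms compose. Given a negative instance, pad its pattern to $n$ vertices with isolated vertices labeled like the pivot. The coordinate of this padded pattern rejects the instance.

It remains to count the classes. A permutation that moves $j$ vertices moves at least $jn$ ordered pairs, so it has at most $n^2-jn/2$ orbits on pairs. There are at most $n^j$ such permutations. By Burnside's lemma, for $n\ge8$ the number of pointed classes is at most
$$\frac{n\lambda^n2^{\rho n^2}}{n!}\sum_{j\ge0}(n2^{-n/2})^j\le\frac{2n\lambda^n2^{\rho n^2}}{n!}=2^{\rho n^2-\Omega(n\log n)}.$$

**Lower bound.** We address vertices by a cover-free family [15]. Let $k\ge2$ and $b=\lceil16\log k\rceil$. There are sets $A_1,\dots,A_k\subseteq[b]$ with
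$$A_l\not\subseteq A_i\cup A_j\quad\text{whenever }l\notin\{i,j\}.\tag{2}$$
Indeed, independent uniform subsets violate (2) with probability at most $k^3(7/8)^b<1$.

Let $x,y\subseteq[k]\times R\times[k]$. The body of $Q_x$ has the following vertices, each with a *domain* of permitted images:

- $a_1,\dots,a_k$, with domain $[b]\times2^{\{1,2\}}\times R$;
- $c_q$ for $q\in[b]$, with domain $\{q\}\times2^{\{1,2\}}$;
- a vertex $\sigma$, with domain $R$;
- $\alpha_r$ and $\beta_r$ for $r\in R$, with domain $[k]\cup\{o_r\}$, where $o_r$ is a new element.

The body of $G_y$ is the union of these $D=b+\rho+2$ domains, with $R$ and $[k]$ taken to be disjoint. Below, an arrow denotes an edge with one fixed label.

To enforce the domains, add to both graphs a path $p_1\to\dots\to p_{2D}$ with pivot $p_{2D}$. In $G_y$, both $p_{2j-1}$ and $p_{2j}$ point to every element of the $j$-th domain. In $Q_x$, they point to every vertex having that domain.

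No edge enters the path from the body, so a pivot-preserving homomorphism fixes the path. The common out-neighbors of $p_{2j-1}$ and $p_{2j}$ in $G_y$ are exactly the $j$-th domain. Such homomorphisms therefore correspond to homomorphisms of the bodies that respect the domains.

The body edges are listed below. Unrestricted symbols range over all their values.

| | Edges of $Q_x$ | Edges of $G_y$ |
|---|---|---|
| 1 | $\langle a_i,r,a_j\rangle$ for $(i,r,j)\in x$ | $\langle(q,S,r'),r,(q',S',r'')\rangle$, unless $r'=r$, $1\notin S$ and $2\notin S'$ |
| 2 | $c_q\to a_l$ for $q\in A_l$ | $(q,B)\to(q',S,r)$ if $q\ne q'$ or $S\subseteq B$ |
| 3 | $a_l\to c_q$ for $q\notin A_l$ | $(q',S,r)\to(q,B)$ if $q\ne q'$ |
| 4 | $\sigma\to a_l$ | $r\to(q,S,r)$ |
| 5 | $\sigma\to\alpha_r$ | $r\to i$ for $i\in[k]$; and $r\to o_{r'}$ for $r'\ne r$ |
| 6 | $\langle\alpha_r,r,\beta_r\rangle$ | $\langle i,r,j\rangle$ for $(i,r,j)\in y$; and $\langle o_r,r,o_r\rangle$ |
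| 7 | $\alpha_r\to c_q$ | $o_r\to(q,B)$; and $i\to(q,B)$ if $1\notin B$ or $q\notin A_i$ |
| 8 | $c_q\to\beta_r$ | $(q,B)\to o_r$; and $(q,B)\to j$ if $2\notin B$ or $q\notin A_j$ |

Different rows concern different ordered pairs of vertex kinds. Each pattern edge must therefore map to an edge in its own row. We claim that $(Q_x,G_y)$ is positive if and only if $y\not\subseteq x$.

(I) Let $(i,r,j)\in y\setminus x$. Map $\sigma\mapsto r$, $\alpha_r\mapsto i$ and $\beta_r\mapsto j$. For $r'\ne r$, map both $\alpha_{r'}$ and $\beta_{r'}$ to $o_{r'}$. Define subsets $B_q$ and $S_l$ of $\{1,2\}$ by
$$1\in B_q\iff q\notin A_i,\qquad 2\in B_q\iff q\notin A_j,$$
$$1\in S_l\iff l\ne i,\qquad 2\in S_l\iff l\ne j.$$
By (2), there is $q_l\in A_l$ that lies outside $A_m$ for each $m\in\{i,j\}\setminus\{l\}$. Then $S_l\subseteq B_{q_l}$. Map $c_q\mapsto(q,B_q)$ and $a_l\mapsto(q_l,S_l,r)$.

Row 2 holds because $S_l\subseteq B_{q_l}$, and row 3 because $q_l\in A_l$. Rows 4–8 hold by definition. Row 1 could fail only for the edge $\langle a_i,r,a_j\rangle$, which is absent from $Q_x$.

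(II) Conversely, take a homomorphism, and let $r$ be the image of $\sigma$. By rows 5 and 6, $\alpha_r\mapsto i$ and $\beta_r\mapsto j$ for some $(i,r,j)\in y$. By row 4, the images of $a_i$ and $a_j$ have the form $(q,S,r)$ and $(q',S',r)$.

Let $(q,B)$ be the image of $c_q$. Row 3 forces $q\in A_i$. Row 2 then gives $S\subseteq B$, and row 7 gives $1\notin B$. Thus $1\notin S$. The same argument with row 8 gives $2\notin S'$. By row 1, there is no $r$-edge from the image of $a_i$ to that of $a_j$. Hence $(i,r,j)\notin x$, which proves the claim.

Both graphs have $k+O(\log k)$ vertices, so we may take $k=n-O(\log n)$. Apply Lemma 1 to all sets of size $\lfloor\rho k^2/2\rfloor$. This gives
$$d\ge\frac{2^{\rho k^2-n}}{\rho k^2+1}=2^{\rho n^2-O(n\log n)}.\qquad∎$$

### A.4 Proof of Theorem 5

**(1) Achieving the margin.** Let $f,g\in\{0,1\}^d$ be the outputs of $\mathcal N_{n,n,n^2}$, where $d=2^{O(n\log n)}$. Append the constant coordinate $2d$ to obtain $\tilde f,\tilde g$, and then normalize.

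On a positive instance $\tilde f\le\tilde g$. The normalized vectors therefore satisfy
$$\sqrt{\mathrm{viol}}\le1-\frac{\|\tilde f\|}{\|\tilde g\|}\le1-\frac{\|\tilde f\|^2}{\|\tilde g\|^2}\le\frac{d}{4d^2}.$$
If DualSim rejects, some coordinate has $f_i=1$ and $g_i=0$. Then $\mathrm{viol}\ge1/\|\tilde f\|^2\ge1/(5d^2)$. The threshold $t=1/(16d^2)$ thus gives margin at least $1/(8d^2)$.

**(2) Encoding the inner product.** Let $k=\lfloor n/20\rfloor$ and $b=\lfloor\frac12\log k\rfloor$. Take a frame with anchors $\alpha_1,\dots,\alpha_k$, $\beta_0,\dots,\beta_k$, and $\delta_\xi$ for $\xi\in\mathbb F_2^b$. Let $x,y\in(\mathbb F_2^b)^k$.

The body of $Q_x$ has vertices $a_1,\dots,a_k,e_0,\dots,e_k$. Its edges are $\beta_i\to e_i$ for $0\le i\le k$, and
$$\alpha_i\to a_i,\qquad\delta_{x_i}\to a_i,\qquad a_i\to e_{i-1},\qquad a_i\to e_i\qquad(i\in[k]).$$

The body of $G_y$ has the four vertices in $\{0,1\}^2$. It also has a *state* $(\xi,\eta,\sigma_0,\sigma_1)$ for all $\xi,\eta\in\mathbb F_2^b$ and $\sigma_0,\sigma_1\in\mathbb F_2$ with $\sigma_0+\sigma_1=\xi\cdot\eta$. Its edges are as follows.

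- Each state points to $(0,\sigma_0)$ and $(1,\sigma_1)$.
- The anchor $\alpha_i$ points to all states with $\eta=y_i$.
- The anchor $\delta_\xi$ points to all states with first entry $\xi$.
- The anchor $\beta_i$ points to $(i\bmod2,0)$. If $0<i<k$, it also points to $(i\bmod2,1)$.

Both graphs are extensions with at most $4k+o(k)$ vertices, and $Q_x$ has $9k+o(k)$ edges. For large $n$ they form an $(n,n)$-instance.

Put $\tau_i=\sum_{j\le i}x_j\cdot y_j\in\mathbb F_2$. The *intended image* of $e_i$ is $(i\bmod2,\tau_i)$. That of $a_i$ is the state with
$$\xi=x_i,\qquad\eta=y_i,\qquad\sigma_{(i-1)\bmod2}=\tau_{i-1},\qquad\sigma_{i\bmod2}=\tau_i.$$
If $\tau_k=0$, these images and the identity on the frame form a homomorphism.

At the fixed point of DualSim, the anchors are fixed by Lemma 2. Going through $e_0,a_1,e_1,\dots,a_k,e_k$ in turn, no vertex has a candidate other than its intended image. If $\tau_k=1$, the anchor $\beta_k$ does not point to the intended image of $e_k$. Then $e_k$ has no candidate, and DualSim rejects because $Q_x$ is connected.

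**(3) Linearizing the score.** Let $0<\varepsilon<1$. For reals $a,c\ge0$,
$$a^2-\max(0,a-c)^2=\int_0^a2(a-\theta)\,\mathbf 1[\theta<c]\,d\theta .$$
The interval $[0,\varepsilon a]$ contributes between 0 and $2\varepsilon a^2$. The rest is the inner product in $L^2(0,\infty)$ of
$$\phi_a(\theta)=\frac{2(a-\theta)}{\sqrt\theta}\,\mathbf 1[\varepsilon a<\theta<a]\qquad\text{and}\qquad\psi_c(\theta)=\sqrt\theta\,\mathbf 1[\theta<c].$$
These functions satisfy $\|\phi_a\|^2\le4a^2\ln(1/\varepsilon)$ and $\|\psi_c\|^2=c^2/2$.

For nonnegative unit vectors $f,g$ of any dimension, put $\Phi(f)=(\phi_{f_i})_i$ and $\Psi(g)=(\psi_{g_i})_i$. Summing over coordinates gives
$$\bigl|\mathrm{viol}(f,g)-1+\langle\Phi(f),\Psi(g)\rangle\bigr|\le2\varepsilon,\qquad\|\Phi(f)\|^2\le4\ln\tfrac1\varepsilon,\qquad\|\Psi(g)\|^2=\tfrac12.\tag{3}$$

**(4) Bounding the margin.** Consider a model with threshold $t$ and margin $\gamma$, and let $N=2^{kb}$. Choose a set $X$ of at least $N/2^n$ strings $x$ whose patterns share one hint. Let $f_x$ be the embedding of $Q_x$, and $g_y$ the embedding of $G_y$ under that hint. Set $\varepsilon=|X|^{-1/2}$, so that
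$$\varepsilon\le2^{(n-kb)/2}=2^{-\Omega(n\log n)}.$$

Let $H_{xy}=1$ if $\sum_jx_j\cdot y_j=1$, and $H_{xy}=-1$ otherwise. The rows of $H$ are orthogonal, so its spectral norm is $\sqrt N$. Write $\mathbb E$ for the average over $x\in X$ and all $y$. For Hilbert space vectors with $\|\Phi_x\|\le A$ and $\|\Psi_y\|\le B$, we obtain
$$\bigl|\mathbb E\,H_{xy}\langle\Phi_x,\Psi_y\rangle\bigr|\le\frac{\sqrt N\cdot A\sqrt{|X|}\cdot B\sqrt N}{|X|N}=\varepsilon AB.\tag{4}$$
In particular, $|\mathbb E\,H_{xy}|\le\varepsilon$.

The score lies in $[0,1]$ and both kinds of instances occur, so $0\le t<t+\gamma\le1$. By step (2) and the definition of margin,
$$H_{xy}\bigl(\mathrm{viol}(f_x,g_y)-t-\gamma/2\bigr)\ge\gamma/2\qquad\text{for all }x\in X\text{ and all }y.$$
Averaging this inequality and applying (3) and (4) yields
$$\frac\gamma2\le\Bigl|1-t-\frac\gamma2\Bigr|\,\varepsilon+\varepsilon\sqrt{2\ln(1/\varepsilon)}+2\varepsilon\le\varepsilon\Bigl(3+\sqrt{2\ln(1/\varepsilon)}\Bigr)=2^{-\Omega(n\log n)}.\qquad∎$$
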